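# Maximizing a Connected Union of Equal-Measure Sets: The Approximation Threshold Is 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ sets of equal measure and an integer $k$, we wish to choose at most $k$ of them, with a connected intersection graph, so that their union has maximum measure. The greedy algorithm that Huang, Mari, Mathieu, Mitchell and Mustafa designed for unit disks gives a $\frac12$-approximation for this problem.

We determine its approximation threshold. For every fixed $\varepsilon>0$, given an oracle for the measure of a union, we compute a $(1-1/e-\varepsilon)$-approximation in deterministic polynomial time. No constant above $1-1/e$ is possible unless P = NP, even for simple polygons of equal area. The algorithm applies to every monotone submodular function on a graph that has equal singleton values and is additive over connected components.

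We also give a $((1+\varepsilon)\ln\Delta+O(1/\varepsilon))$-approximation for partial connected dominating set in graphs of maximum degree $\Delta$, which has the optimal leading constant. Finally, we show that the maximization problem is APX-hard for unit balls in $\mathbb R^3$.

## 1 Introduction

Maximum coverage under a cardinality constraint has approximation threshold $1-1/e$ [6, 16]. In network deployment the chosen sets must also be connected to each other, and the known guarantees are then weaker. It is natural to ask whether this loss is necessary.

Huang, Mari, Mathieu, Mitchell and Mustafa [9] studied the question for identical routers. Their *Maximum Area Connected Subset* problem (MACS) asks for $k$ of $n$ given unit disks whose union is connected and has maximum area. They obtain a $\frac12$-approximation by adding disks two at a time. That analysis uses no geometry, and it holds for any family of sets of equal measure. They show that it is tight, and that a longer look-ahead does not help. To go beyond $\frac12$, they use the geometry of the plane together with either extra disks or assumptions on the input.

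**Our Contributions.** We show that for sets of equal measure, connectivity does not change the approximation threshold. We give a $(1-1/e-\varepsilon)$-approximation (Theorem 2), which matches the hardness inherited from maximum coverage (Theorem 1). The algorithm uses no extra sets and assumes nothing about shape or dimension. It needs only a monotone submodular objective with equal singleton values that is additive over connected components. In particular, we get a randomized algorithm with this ratio for unit balls in any dimension (Corollary 1).

A variant of the method applies to the quota problem, in which the number of sets is minimized and their sizes may differ. For partial connected dominating set it gives the optimal leading constant (Theorem 3).

On the negative side, MACS has no PTAS in three dimensions unless P = NP (Theorem 4). We do not address the corresponding question of [9] in the plane, and we do not claim that $1-1/e$ is optimal for any one fixed shape.

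**Related work.** For an arbitrary monotone submodular function on a graph, Kuo et al. [14] gave an $\Omega(1/\sqrt k)$-approximation. Cervenjak et al. [2] obtain $\Omega(k^{-\varepsilon})$ by greedily combining subtrees. Belgi and Nutov [1] give a logarithmic approximation for the closely related submodular orienteering problem.

Constant ratios are known when distant vertices do not interact. Khuller, Purohit and Sarpatwar [13] gave a $\frac1{13}(1-1/e)$-approximation for budgeted connected dominating set, which Lamprou et al. [15] improved. For functions that are additive on sets $h$ hops apart, Xu et al. [18] obtain $\frac{1-1/e}{2h+3}$, and Wang et al. [17] obtain $\frac{1-1/e}{2h+2}$. These results allow unequal singleton values, but their ratios are below $\frac12$. For partial connected dominating set, [13] obtains $4\ln\Delta+O(1)$ and asks for better constants.

We use several earlier ideas. Running a greedy algorithm that ignores connectivity, and passing its gains to a quota Steiner tree algorithm, is due to [13]. Du et al. [5] used greedy steps of large constant size to obtain the optimal leading constant for connected dominating set. Our last step is the two-by-two algorithm of [9].

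| Problem | Earlier ratio | This paper | Hardness |
|---|---|---|---|
| Connected union of equal-measure sets | $1/2$ [9] | $1-1/e-\varepsilon$ | $1-1/e+\varepsilon$ |
| Partial connected dominating set | $4\ln\Delta+O(1)$ [13] | $(1+\varepsilon)\ln\Delta+O(1/\varepsilon)$ | $\ln\Delta-O(\ln\ln\Delta)$ [4] |

Figure 1: Earlier and new bounds.

## 2 Formal definitions and summary of results

Let $G=(V,E)$ be a graph on $n$ vertices. A vertex set is *connected* if it induces a connected subgraph. Two vertex sets *touch* if they intersect or are joined by an edge. For a set function $f$, write $f(A\mid B)=f(A\cup B)-f(B)$. Throughout, $\theta=1-1/e$.

**Definition 1.** *A monotone submodular function $f:2^V\to\mathbb Q$ with $f(\emptyset)=0$ is* uniform on $G$ *if*

*(U) $f(\{v\})=1$ for every $v\in V$, and*

*(I) $f(A\cup B)=f(A)+f(B)$ whenever $A$ and $B$ do not touch.*

**Definition 2.** *In the* Uniform Connected Maximization *problem (UCM), we are given $G$, a value oracle for a function $f$ uniform on $G$, and an integer $k\ge1$. A set is* feasible *if it is connected and has at most $k$ vertices. The goal is to find a feasible set of maximum value. This value is denoted by $\mathbf{OPT}$.*

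The main example is a family of sets of measure one, where $f$ is the measure of the union and $G$ is the intersection graph or any supergraph of it. For compact connected regions, the intersection graph is connected exactly when the union is.

Capacities are also allowed. Suppose that every router reaches at least $c$ clients and can serve at most $c$, and that routers reaching a common client are adjacent. Then the maximum number of clients served, divided by $c$, is uniform.

**Theorem 1 (Hardness).** *For every $\varepsilon>0$, it is NP-hard to approximate UCM within $1-1/e+\varepsilon$, even for unions of simple rectilinear polygons of equal area.*

Our main result matches this bound.

**Theorem 2 (Approximation).** *For every $\varepsilon>0$, UCM has a deterministic $(1-1/e-\varepsilon)$-approximation algorithm with running time $n^{O(1/\varepsilon^3)}$.*

The exact oracle can be replaced by sampling.

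**Corollary 1.** *Consider $n$ sets of equal finite positive measure, given by their intersection graph, membership tests and uniform samplers. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds a $(1-1/e-\varepsilon)$-approximate connected subfamily of at most $k$ sets, with probability at least $1-2^{-n}$. This applies to unit balls in $\mathbb R^d$, with $d$ part of the input.*

**Definition 3.** *In the* $h$-local Connected Quota *problem, each vertex $v$ of $G$ carries a set $X_v$ of at most $\Delta$ elements. Vertices at distance more than $h$ carry disjoint sets. Given an attainable integer $Q\ge1$, we seek a smallest connected $S$ with $|\bigcup_{v\in S}X_v|\ge Q$.*

**Theorem 3 (Quota).** *For all fixed $h\ge1$ and $\varepsilon\in(0,1)$, the $h$-local Connected Quota problem has a polynomial-time $((1+\varepsilon)\ln\Delta+O(h/\varepsilon))$-approximation.*

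Partial connected dominating set is the case in which $X_v$ is the closed neighborhood of $v$ and $h=2$. Even when every vertex must be dominated, it is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$ [4].

**Theorem 4 (Three dimensions).** *For some constant $\varepsilon_0>0$, it is NP-hard to approximate within $1-\varepsilon_0$ the maximum volume of a connected union of at most $k$ out of $n$ given closed unit balls in $\mathbb R^3$.*

## 3 Proof of Theorem 1: Hardness of UCM

Feige [6] proved that it is NP-hard to approximate maximum $k$-coverage within $\theta+\varepsilon$, for every $\varepsilon>0$. This holds even when all sets have the same cardinality (see also [7]).

Take such an instance on the elements $1,\dots,N$. Represent element $j$ by the square $[2j,2j+1]\times[0,1]$. Represent a set by the union of its squares and the common bar $[2,2N+1]\times[-\varepsilon/(2N),0]$. These combs are simple polygons of equal area, and every subfamily has a connected union.

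The area of a union exceeds the number of covered elements by at most $\varepsilon$, and the optimum covers at least one element. So a $(\theta+2\varepsilon)$-approximation of the area gives a $(\theta+\varepsilon)$-approximation of the coverage. □

## 4 Proof of Theorem 2: An optimal approximation

### 4.1 Overview of the method

Every second vertex of a shortest path contributes its full value. Hence the vertices spent on connectivity are worth about $\frac12$ each, and we measure a solution by its *surplus* over half its size.

- We greedily choose small connected sets, called *blocks*, without requiring their union to be connected.
- Given a feasible set whose blocks have surplus $\sigma$, we show how to obtain a solution of value nearly $\min\{k/2+\sigma,\ \theta\,\mathbf{OPT}\}$ (Lemma 6). Taking $\sigma=0$ settles the case $\theta\,\mathbf{OPT}\le k/2$.
- In the remaining case $\mathbf{OPT}>0.79k$, so the optimum wastes little value. We deduce that the good blocks near it can be joined by a short tree (Lemma 7).
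- We compute such a tree approximately and cut a feasible piece from it. Each of these two steps doubles the charge for connectors. With suitable prizes on the blocks, enough surplus remains (Lemmas 8 and 9).

Fix an integer $M\ge6$, to be chosen as $\Theta(1/\varepsilon)$, and set
$$\delta=1/M,\qquad s=M^2,\qquad k'=(1+\delta)k .$$
We treat each component of $G$ separately, so we may assume that $G$ is connected and $k\le n$. If $k\le M^3$ we use exhaustive search. Hence we assume $k>M^3$, which gives $s<\delta k$. Let $O$ be an optimal solution with exactly $k$ vertices. Note that $\mathbf{OPT}\le k$. All constants hidden in $O(\delta k)$ are absolute.

### 4.2 Review of two tools

The first tool is standard.

**Lemma 1.** *For integers $k>s\ge1$, every connected set of $k$ vertices is a union of connected sets, each with between $s$ and $4s$ vertices, whose sizes sum to at most $(1+1/s)k$.*

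*Proof.* Root a spanning tree. While it has more than $3s$ edges, take a deepest vertex with at least $s$ edges below it. Each branch below this vertex has at most $s$ edges, so some of these branches together have between $s$ and $2s$ edges. Detach them as one piece.

All pieces, including the final remainder, have between $s$ and $3s$ edges. They are edge-disjoint, and each has one more vertex than it has edges. □

**Theorem 5 (Garg [8]).** *Given a graph with nonnegative edge lengths and an integer $q$, one can find in polynomial time a tree with at least $q$ vertices whose length is at most twice the minimum, if such a tree exists.*

We use a form with prizes, obtained as in [11].

**Lemma 2.** *Let $H$ be a graph with nonnegative edge lengths and nonnegative node prizes of total $\Pi$. Given $L\ge0$ and $\zeta>0$, one can find a tree of length at most $2L$ whose prize is at least the largest prize of a tree of length at most $L$, minus $\zeta$. The running time is polynomial in the input size and $\Pi/\zeta$.*

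*Proof.* Let $H$ have $N$ nodes. Round the prizes down to whole units of $\zeta/N$. To each node attach $N+1$ leaves per unit of prize, by edges of length zero.

For $q\ge1$, a tree of $H$ collects at least $q$ units if and only if it extends by such leaves to a tree with at least $(N+1)q$ vertices. Apply Theorem 5 for every $q$. Among the resulting trees of length at most $2L$, and the single nodes, return one of largest prize. □

### 4.3 Connectors are worth one half

Let $Y$ be connected and let $\emptyset\ne Z\subseteq Y$. The procedure $\mathrm{Join}(Z,Y)$ starts with a set $T$ equal to one component of $G[Z]$. While $Z\not\subseteq T$, it takes a shortest path
$$x_0,x_1,\dots,x_\ell,x_{\ell+1}$$
in $G[Y]$ from $T$ to $Z\setminus T$. It adds to $T$ the vertices $x_1,\dots,x_\ell$ and the component of $G[Z]$ that contains $x_{\ell+1}$. We call these paths *connectors*.

Since the path is shortest, it is induced and its inner vertices lie outside $T\cup Z$. Moreover,
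$$x_2,\dots,x_{\ell-1}\ \text{ have no neighbor in } T\cup Z. \tag{1}$$

**Lemma 3.** *If $G[Z]$ has $q$ components, then $\mathrm{Join}(Z,Y)$ returns a connected set $T$ with $Z\subseteq T\subseteq Y$ and*
$$f(T)\ge f(Z)+\tfrac12|T\setminus Z|-(q-1).$$

*Proof.* From each of the $q-1$ connectors take the vertices $x_i$ with $i$ even and $2\le i\le\ell-1$. There are at least $\ell/2-1$ of them. By (1), and because connectors are induced, the vertices taken form an independent set $J$ that does not touch $Z$. By (U) and (I), $f(Z\cup J)=f(Z)+|J|$. □

The next procedure is a version of the two-by-two algorithm of [9], started from a given nonempty feasible set $Y$. We call it $\mathrm{Finish}(Y)$. While $|Y|\le k-2$ and some vertex is at distance two from $Y$, it adds that vertex and an intermediate one. If $Y$ then dominates $G$, it repeatedly adds a vertex of largest marginal value until $|Y|=k$.

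Define $g(y)=0$ for $y\le\frac12$, and $g(y)=\int_{1/2}^y(1-\frac1{2u})\,du$ for $y>\frac12$. The function $g$ is 1-Lipschitz. Differentiation shows that
$$\Gamma:=\max_{x\ge0}\Big\{\mathbf{OPT}\,(1-e^{-x})-\frac{kx}2\Big\}=k\,g(\mathbf{OPT}/k).$$

**Lemma 4.** *If $f(Y)-|Y|/2\ge\Gamma+\frac12-\xi$ for some $\xi\ge0$, then $\mathrm{Finish}(Y)$ is feasible and has value at least $\theta\,\mathbf{OPT}-\xi$.*

*Proof.* Each added pair gains at least one, so the hypothesis is preserved during the first phase. If that phase ends with $|Y|\ge k-1$, then $f(Y)\ge k/2+\Gamma-\xi\ge\theta\,\mathbf{OPT}-\xi$.

Otherwise $Y$ is dominating, so any vertex can be added without losing connectivity. Taking $x=|Y|/k$ in the definition of $\Gamma$ gives
$$\mathbf{OPT}-f(Y)\le e^{-|Y|/k}\,\mathbf{OPT}+\xi .$$
By submodularity, each of the remaining $k-|Y|$ steps gains at least a $1/k$ fraction of the current gap to $\mathbf{OPT}$. The final gap is therefore at most $\mathbf{OPT}/e+\xi$. □

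### 4.4 Greedy blocks

A connected set $P$ is *admissible for* $U\subseteq V$ if

- $s\le|P|\le4s$, or
- $M\le|P|\le4s$ and $P$ touches $U$.

Its *density* is $f(P\mid U)/|P|$. Sets of the second kind fill short gaps next to earlier choices, which is needed in Lemma 7.

Start with $U_0=\emptyset$. In step $i$, choose a set $P_i$ of maximum density among those admissible for $U_{i-1}$, and put $U_i=U_{i-1}\cup P_i$. Stop when no admissible set has density at least $\frac12$. This produces *blocks* $P_1,\dots,P_\tau$, with $\tau\le n$, in time $n^{O(s)}$.

Let $m_i=f(P_i\mid U_{i-1})$ be the *gain* of $P_i$, and let $d_i=m_i/|P_i|\in[\frac12,1]$. For $I\subseteq[\tau]=\{1,\dots,\tau\}$, write
$$U(I)=\bigcup_{i\in I}P_i,\quad m(I)=\sum_{i\in I}m_i,\quad c(I)=\sum_{i\in I}|P_i|,\quad \sigma(I)=m(I)-\tfrac12c(I).$$
We call $\sigma(I)$ the *surplus* of $I$. It does not decrease when $I$ grows. By submodularity, $f(U(I))\ge m(I)$.

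The densities need not be monotone. For $\lambda\ge\frac12$, let $\tau(\lambda)$ be the largest $j\le\tau$ such that $d_1,\dots,d_j\ge\lambda$. Then
$$\text{every set admissible for }U_{\tau(\lambda)}\text{ has density less than }\lambda. \tag{2}$$

The components of $G[U_{\tau(\lambda)}]$ are the *$\lambda$-clusters*. The *blocks of* a $\lambda$-cluster are the $P_i$ with $i\le\tau(\lambda)$ that it contains. The first block of a cluster touches no earlier block, so it has at least $s$ vertices. Let $I^*(\lambda)$ be the set of indices of all blocks of those $\lambda$-clusters that touch $O$.

**Lemma 5.** *Let $\frac12\le\lambda\le\rho\le\mathbf{OPT}/k'$, and let $\psi$ be nonnegative and nondecreasing on $[\lambda,1]$. Then*
$$\sum_{i\in I^*(\lambda)}m_i\,\psi(d_i)\ \ge\ k\int_\lambda^\rho\psi(y)\,dy .$$

*Proof.* Write $I^*=I^*(\lambda)$ and $Z^*=U(I^*)$. For $0\le i\le\tau(\lambda)$, let $v_i=m(I^*\cap[i])$.

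The set $U_{\tau(\lambda)}\setminus Z^*$ does not touch $O\cup Z^*$. By (I), we have $m_i=f(P_i\mid U_{i-1}\cap Z^*)$ for $i\in I^*$. Summing gives $f(U_i\cap Z^*)=v_i$ for all $i\le\tau(\lambda)$. Again by (I),
$$f(O\mid U_i)=f(O\mid U_i\cap Z^*)\ge\mathbf{OPT}-v_i .$$
Cover $O$ as in Lemma 1. By submodularity, some piece has density at least $\rho-v_i/k'$ with respect to $U_i$, and every piece is admissible.

Hence $d_i\ge\max\{\lambda,\ \rho-v_{i-1}/k'\}$ for $i\in I^*$. By (2), we also get $v_{\tau(\lambda)}\ge(\rho-\lambda)k'$. The intervals $[v_{i-1},v_i]$ with $i\in I^*$ have lengths $m_i$ and cover $[0,v_{\tau(\lambda)}]$. So the sum in the lemma is at least
$$\int_0^{(\rho-\lambda)k'}\psi(\rho-v/k')\,dv=k'\int_\lambda^\rho\psi(y)\,dy. \qquad\square$$

### 4.5 Completing a seed

A *seed* is a pair $(I_0,Y_0)$ in which $Y_0$ is a nonempty feasible set, $I_0\subseteq[\tau]$ and $U(I_0)\subseteq Y_0$. The *trivial seed* consists of $I_0=\emptyset$ and a single vertex.

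**Lemma 6.** *From any seed $(I_0,Y_0)$ one can compute in polynomial time a feasible set of value at least*
$$\min\{k/2+\sigma(I_0),\ \theta\,\mathbf{OPT}\}-O(\delta k).$$

*Proof.* Fix a walk of length at most $2n$ that starts in $Y_0$ and visits every vertex of $G$. We maintain a current vertex $z$ on the walk, an index set $I$, and a connected set $Y\supseteq U(I)\cup\{z\}$. Initially $z$ is the start of the walk, $I=I_0$, and $Y=\mathrm{Join}(U(I_0)\cup\{z\},Y_0)$.

As long as $|Y|\le k-4s$, we perform the following step.

1. If $z$ lies in a block whose index is not in $I$, add one such index to $I$ and its block to $Y$.
2. Otherwise, advance $z$ along the walk and add it to $Y$. If the walk is already finished, stop.
3. In both cases, replace $Y$ by $\mathrm{Join}(U(I)\cup\{z\},Y)$.

A step increases $|Y|$ by at most $4s$, so $Y$ is always feasible. Every block has gain at least $M/2$, and $m(I)\le f(Y)\le k$. Thus $|I|\le2\delta k$.

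The set $U(I)\cup\{z\}$ has at most $|I|+1$ components, at most $c(I)+1$ vertices, and value at least $m(I)$. By Lemma 3, initially and after every step,
$$f(Y)\ge\tfrac12|Y|+\sigma(I)-2\delta k-\tfrac12. \tag{3}$$

If the process stops with $|Y|>k-4s$, we return $Y$. By (3), its value is at least $k/2+\sigma(I_0)-O(\delta k)$.

Otherwise the walk was completed, so $I=[\tau]$. We have
$$\sigma([\tau])\ge k\,g(\mathbf{OPT}/k')\ge\Gamma-\delta k.$$
The first inequality is trivial if $\mathbf{OPT}/k'\le\frac12$. Otherwise it is Lemma 5 with $\lambda=\frac12$, $\rho=\mathbf{OPT}/k'$ and $\psi(y)=1-\frac1{2y}$. By (3) and Lemma 4, $\mathrm{Finish}(Y)$ has value at least $\theta\,\mathbf{OPT}-3\delta k-1$. □

### 4.6 A key structural lemma

It remains to find a seed of large surplus. Fix the rational number $\kappa=0.6322$, which is slightly larger than $\theta$. For a parameter $\rho\in(\frac1{2\kappa},1)$, put
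$$\lambda=\kappa\rho,\qquad \eta=\lambda-\tfrac12,\qquad a=\frac{1-\rho}{1-\lambda},\qquad \varphi(y)=\min\Big\{y-\frac12,\ \frac{y-\lambda}{4a}\Big\}.$$
Both $\eta$ and $a$ lie in $(0,1)$. Our target is a seed of surplus about $\eta k$. The first term of $\varphi$ will be used when the tree we compute fits in the budget, and the second when it has to be cut.

We build a graph $H$ as follows. Start from $G$, with unit edge lengths and zero prizes. For each $\lambda$-cluster $C$, add a *cluster node*. Join it by edges of length zero to all vertices at distance at most $M+1$ from $C$ in $G$. Its prize is the sum of $|P_i|\,\varphi(d_i)$ over the blocks $P_i$ of $C$. The total prize is at most $m([\tau])\le n$.

**Lemma 7.** *If $\rho k'\le\mathbf{OPT}$, then $H$ has a tree of length at most $ak$ that contains the nodes of all $\lambda$-clusters touching $O$.*

*Proof.* Write $U=U_{\tau(\lambda)}$ and $Z^*=U(I^*(\lambda))$. Lemma 5 with $\psi=1$ shows that $Z^*$ is nonempty. The set $O\cup Z^*$ is connected, so we may run $\mathrm{Join}(Z^*,O\cup Z^*)$. The interiors of its connectors are pairwise disjoint subsets of $O$.

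Consider a connector $x_0,\dots,x_{\ell+1}$. The node of the cluster containing $x_{\ell+1}$ has zero-length edges to all vertices of that cluster, and to every $x_i$ with $i\ge\ell-M$. So this connector and this cluster can be attached to $x_0$ in $H$ using $\max\{0,\ell-M\}$ unit edges. It therefore suffices to prove that
$$\sum(\ell-M)\le ak,$$
where the sum ranges over the connectors with $\ell\ge M$.

Take such a connector. Split $x_1,\dots,x_\ell$ into consecutive segments of exactly $s$ vertices, followed by a last segment of between $M$ and $M+s-1$ vertices. The last segment touches $U$, so all segments are admissible for $U$. By (2) and submodularity,
$$f(\{x_1,\dots,x_\ell\}\mid U)\le\lambda\ell .$$

Let $W=\{x_2,\dots,x_{\ell-1}\}$. By (1), $W$ does not touch $Z^*$. As a subset of $O$, it touches no other cluster either. Hence $f(W)=f(W\mid U)\le\lambda\ell$. Since $1-\lambda>\frac13$ and $M\ge6$,
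$$|W|-f(W)\ge(1-\lambda)\ell-2\ge(1-\lambda)(\ell-M).$$

The sets $W$ are disjoint subsets of $O$, and each other vertex of $O$ contributes at most one. By subadditivity,
$$\rho k\le f(O)\le k-\sum\big(|W|-f(W)\big)\le k-(1-\lambda)\sum(\ell-M).$$
Rearranging gives the claim. □

**Lemma 8.** *If $\rho k'\le\mathbf{OPT}$, then the $\lambda$-clusters touching $O$ have total prize at least $\eta k$.*

*Proof.* The function $\psi(y)=\varphi(y)/y$ is nonnegative and nondecreasing on $[\lambda,1]$, and $|P_i|\varphi(d_i)=m_i\psi(d_i)$. By Lemma 5, it suffices to show that
$$F:=\frac1\eta\int_\lambda^\rho\frac{\varphi(y)}y\,dy\ge1 .$$
Substituting $y=\rho x$ gives
$$F=\int_\kappa^1\min\{1+b(x-\kappa),\ K(x-\kappa)\}\,\frac{dx}x,$$
where
$$b=\frac{\rho}{\kappa\rho-1/2},\qquad K=\frac{\rho(1-\kappa\rho)}{4(1-\rho)(\kappa\rho-1/2)} .$$

Suppose that $b\ge b_0$ and $K\ge K_0>b_0$. With $u=x-\kappa$, the minimum is at least
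$$1+b_0u-\max\{0,\ 1-(K_0-b_0)u\}.$$
Integrating, and using $1/x\le1/\kappa$ in the last term, we get
$$F\ge\ln\frac1\kappa+b_0(1-\kappa+\kappa\ln\kappa)-\frac1{2\kappa(K_0-b_0)}\ge0.4585+0.0779\,b_0-\frac{0.7909}{K_0-b_0}. \tag{4}$$

On $(\frac1{2\kappa},1)$, both $b$ and the numerator of $K$ decrease with $\rho$. The denominator of $K$ is a concave quadratic. Its maximum is $(\kappa-\frac12)^2/\kappa<0.02765$, and it decreases for $\rho\ge0.9$. Evaluating at the endpoints of three intervals gives the following bounds.

| Range of $\rho$ | $b_0$ | Numerator at least | Denominator at most | $K_0$ | Right side of (4) |
|---|---|---|---|---|---|
| $(\frac1{2\kappa},\,0.93]$ | 10.5 | 0.3832 | 0.02765 | 13.8 | $>1.036$ |
| $[0.93,\,0.97]$ | 8.55 | 0.3751 | 0.02463 | 15.2 | $>1.005$ |
| $[0.97,\,1)$ | 7.56 | 0.3678 | 0.01359 | 27 | $>1.006$ |

Thus $F\ge1$ in every case. □

### 4.7 Finding a seed

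**Lemma 9.** *Given the blocks and a rational $\rho\in(\frac1{2\kappa},1)$, one can compute a seed $(I_0,Y_0)$ in polynomial time. If $\rho k'\le\mathbf{OPT}$, then $\sigma(I_0)\ge\eta k-O(\delta k)$.*

*Proof.* The construction below yields a seed for every $\rho$. In the analysis we assume $\rho k'\le\mathbf{OPT}$.

*Finding a tree.* Apply Lemma 2 to $H$ with $L=ak$ and $\zeta=1$. By Lemmas 7 and 8, we get a tree $T$ of length at most $2ak$ and prize at least $\eta k-1$. If $T$ has no cluster node, then $\eta k\le1$ and we return the trivial seed.

Otherwise, repeatedly delete leaves that are not cluster nodes. Let $q$ be the number of cluster nodes of $T$, and let $I$ index the blocks of their clusters. The two terms of $\varphi$ give
$$\sigma(I)\ge\eta k-1, \tag{5}$$
$$m(I)-\lambda\,c(I)\ge4a\eta k-4. \tag{6}$$

All leaves of $T$ are cluster nodes, so the degrees of the cluster nodes sum to at most $2q-2$. Hence $T$ has at most $2q-2$ zero-length edges, and it contains at most $2ak+q$ vertices of $G$.

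Replace each cluster node by its cluster. Replace each zero-length edge by a shortest path of $G$ to that cluster, which has at most $M$ inner vertices. The result is a connected set $Y\supseteq U(I)$. Every cluster has a block of size at least $s$, so $q\le c(I)/s$. Therefore
$$|Y\setminus U(I)|\le2ak+q+2qM\le2ak+4\delta\,c(I). \tag{7}$$

*Atoms.* An *atom* is either a block $P_i$ with $i\in I$ or a single vertex of $Y\setminus U(I)$. A block has size $|P_i|$ and surplus $m_i-|P_i|/2$. A single vertex has size one and surplus zero.

The graph of touching atoms is connected. Take a spanning tree of it, and repeatedly delete leaves that are single vertices. Call the result $\mathcal T$, and let $X$ be the total size of its atoms. Note that $X\ge c(I)$.

If $X\le k$, then $I$ and the union of the atoms of $\mathcal T$ form a seed, and we are done by (5). So assume $X>k$.

Give each atom a *weight* equal to its surplus minus $\eta$ times its size. A block has weight $m_i-\lambda|P_i|\ge0$, and a single vertex has weight $-\eta$.

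All leaves of $\mathcal T$ are blocks, and $|I|\le\delta\,c(I)$. By (7), the degrees in $\mathcal T$ of the single vertices sum to at most
$$2|Y\setminus U(I)|+|I|\le4ak+9\delta X. \tag{8}$$

*Cutting.* A tour around $\mathcal T$ is a cyclic sequence of atoms in which consecutive atoms touch, and each atom occurs as many times as its degree. Repeat it periodically.

The *arc* starting at a position is the longest run from that position whose distinct atoms have total size at most $k$. The size, surplus and weight of an arc are sums over its distinct atoms. Since $X>k$, an arc is shorter than one period. Its size lies in $(k-4s,k]$, and its atoms have a connected union. So every arc gives a seed, and we return one of largest surplus.

To bound this surplus, start anywhere and take consecutive arcs, each beginning just after the previous one ends. Eventually two starting positions agree modulo the period. The arcs between them partition exactly $r$ periods, for some $r\ge1$.

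Fix one occurrence of an atom in the tour. Its $r$ copies lie in different arcs, so every atom belongs to at least $r$ of these arcs. In particular, there are at least $rX/k$ arcs. On the other hand, the number of arcs containing an atom is at most $r$ times its degree.

We use the lower bound for blocks, whose weights are nonnegative, and the upper bound for single vertices. By (6) and (8), the arcs have total weight at least
$$r(4a\eta k-4)-r\eta(4ak+9\delta X)\ge-r(4+9\delta X).$$
Some arc therefore has weight at least $-(4+9\delta X)k/X\ge-4-9\delta k$. Its surplus is at least
$$\eta(k-4s)-4-9\delta k=\eta k-O(\delta k). \qquad\square$$

### 4.8 The algorithm

**Algorithm 1** (for connected $G$ and $M^3<k\le n$).

1. Apply Finish to a single vertex.
2. Compute the blocks of Section 4.4.
3. Complete the trivial seed by Lemma 6.
4. For each multiple $\rho$ of $\delta$ in $(\frac1{2\kappa},1)$, compute the seed of Lemma 9 and complete it by Lemma 6.
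5. Return the best solution found.

*Proof of Theorem 2.* If $\mathbf{OPT}\le k/2$, then $\Gamma=0$. Lemma 4 with $\xi=0$ shows that Step 1 achieves $\theta\,\mathbf{OPT}$.

Suppose that $\mathbf{OPT}>k/2$. Let $\rho$ be the largest multiple of $\delta$ with $\rho k'\le\mathbf{OPT}$. Then $\rho<1$ and $\rho k\ge\mathbf{OPT}-2\delta k$.

The algorithm completes a seed of surplus at least $(\kappa\rho-\frac12)k-O(\delta k)$. This is the trivial seed if $\kappa\rho\le\frac12$, and the seed of Lemma 9 otherwise. By Lemma 6, the output has value at least
$$\min\{\kappa\rho k,\ \theta\,\mathbf{OPT}\}-O(\delta k)\ \ge\ \theta\,\mathbf{OPT}-O(\delta k)\ \ge\ (\theta-O(\delta))\,\mathbf{OPT}.$$
Take $M$ to be a large enough multiple of $\lceil1/\varepsilon\rceil$. Including the exhaustive search for small $k$, the running time is $n^{O(M^3)}$. □

*Proof of Corollary 1.* We use the union estimator of Karp, Luby and Madras [12]. Normalize the measures to one, and let $\xi=\varepsilon/(3n)$ and $R=\lceil2n^2/\xi^2\rceil$. Draw $R$ points from each set. Give weight $1/(Rj)$ to a point that lies in exactly $j$ sets.

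The weight covered by a subfamily has expectation equal to the measure of its union. It is a sum of $nR$ independent variables in $[0,1/R]$. By Hoeffding's inequality, its error exceeds $\xi$ with probability at most $2e^{-4n}$. So with probability at least $1-2^{-n}$, all $2^n$ errors are at most $\xi$.

In that event, add to each set a private point of weight at most $2\xi$, so that all sets have weight $1+\xi$. Every value of the resulting coverage function is within $\varepsilon\le\varepsilon\,\mathbf{OPT}$ of the true measure. After scaling, this function is uniform on the intersection graph. Theorem 2 then gives ratio $\theta-3\varepsilon$, and we rescale $\varepsilon$. □

## 5 Proof of Theorem 3: The quota problem

We again use greedy blocks and Lemma 2. To avoid paying the factor two on the blocks themselves, we combine the trees for two nearby Lagrange multipliers, in the spirit of Jain and Vazirani [10].

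Let $\delta$ be a small constant multiple of $\varepsilon$, and let $s=\lceil h/\delta\rceil$. Let $O$ be an optimal solution. We guess $k=|O|$ and a vertex $o\in O$. If $k\le s$ we use exhaustive search, so assume $k>s$.

Let $f(S)=|\bigcup_{v\in S}X_v|$. In this section a set is admissible if it is connected, has between $s$ and $4s$ vertices, and lies within distance $k$ of $o$. Choose blocks greedily by density until no admissible set has positive gain. We keep the notation $m_i$, $m(I)$, $c(I)$ and $U(I)$.

**Claim 1.** *There is a set $I^*$ of blocks, each at distance at most $h$ from $O$, such that $m(I^*)\ge Q$ and*
$$c(I^*)\le B:=\lceil(1+\delta)k\ln\Delta\rceil+4sk .$$

*Proof.* Call a block *near* if it is at distance at most $h$ from $O$. Only near blocks can cover elements that $O$ covers. Suppose the near blocks chosen so far have total gain $v<Q$. By Lemma 1, the next block exists and has density at least $(Q-v)/((1+\delta)k)$.

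Let $I^*$ be the shortest initial sequence of near blocks with total gain at least $Q$. If $Q>k$, then the blocks after which the total is still at most $Q-k$ have combined size at most
$$(1+\delta)k\int_0^{Q-k}\frac{dv}{Q-v}=(1+\delta)k\ln\frac Qk\le(1+\delta)k\ln\Delta .$$
If $Q\le k$, there are no such blocks. Gains are positive integers, so $I^*$ has at most $k$ other blocks. □

For $\lambda>0$, build a graph from $G$ with unit edge lengths. For each block with $m_i\ge\lambda|P_i|$, add a node of prize $m_i-\lambda|P_i|$, joined by zero-length edges to the vertices of $P_i$.

Since $|I^*|\le B/s$, Claim 1 gives a tree in this graph of length at most $L:=k+\delta B$ and prize at least $Q-\lambda B$. Apply Lemma 2 with $\zeta=\lambda$, and let $I_\lambda$ index the blocks of the tree returned. Then
$$Q-m(I_\lambda)\le\lambda\,\big(B+1-c(I_\lambda)\big). \tag{9}$$
Replacing block nodes by blocks gives a connected set $Y_\lambda\supseteq U(I_\lambda)$. A vertex outside $U(I_\lambda)$ has only unit edges in the tree, so $|Y_\lambda\setminus U(I_\lambda)|\le2L+1$.

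Start at $\lambda=1/(2B+2)$, and multiply $\lambda$ by $1+\delta$ until it exceeds $\Delta$. At the first value, (9) and integrality give $m(I_\lambda)\ge Q$. At the last value, $I_\lambda=\emptyset$. So there are consecutive values $\lambda$ and $\lambda'=(1+\delta)\lambda$ with
$$m(I_\lambda)\ge Q>m(I_{\lambda'}).$$

List the blocks of $I_\lambda$ and the other vertices of $Y_\lambda$, beginning with a block, so that every prefix has a connected union. Take the shortest prefix whose blocks, together with those of $I_{\lambda'}$, have total gain at least $Q$. A block in both collections is counted once.

All blocks of the prefix have density at least $\lambda$. By (9) for $\lambda'$, those outside $I_{\lambda'}$ have total size at most
$$\frac{Q-m(I_{\lambda'})}{\lambda}+4s\le(1+\delta)\big(B+1-c(I_{\lambda'})\big)+4s .$$

If $I_{\lambda'}$ is empty, return the union of the prefix. Otherwise also include $Y_{\lambda'}$, joined to the prefix through $o$ by a path of length at most $2k$. The result is connected and covers at least $Q$ elements. Its size is at most
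$$(1+\delta)(B+1)+4s+2(2L+1)+2k=\big((1+O(\delta))\ln\Delta+O(h/\delta)\big)k .$$
We return the smallest feasible set over all guesses. □

## 6 Proof of Theorem 4: APX-hardness for unit balls

As in the NP-hardness proof of [9], we use overlapping balls for connections and tangent balls as bonuses. The third dimension lets us encode a non-planar graph.

There is a constant $\gamma\in(0,1)$ for which the following is NP-hard [3]. Given a cubic graph $F$ with $m$ edges and an integer $t\le|V(F)|$, distinguish the case in which $F$ has a vertex cover of size $t$ from the case in which every vertex cover has size at least $t+\gamma m$. We may assume that $m$ is large.

Let $\Lambda$ be the graph with a hub, a *vertex node* for each vertex of $F$, and an *edge node* for each edge of $F$. The hub is adjacent to all vertex nodes, and each edge node is adjacent to the nodes of its two endpoints. Number the nodes of $\Lambda$, and number its edges $1,\dots,N$. We select the following points of $\mathbb Z^3$.

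- For each node $u$, a *post* $\{(2u,0,z):0\le z\le2N\}$.
- For the $j$-th edge $uw$, with $u<w$, a *wire*. It consists of the two legs $\{(2u,y,2j)\}$ and $\{(2w,y,2j)\}$, for $1\le y\le L$, and the crossbar $\{(x,L,2j):2u<x<2w\}$.

The total number of points on posts and crossbars does not depend on $L$, and we take $L$ to be this number.

Scale by $3/2$ and center a unit ball at each point. Two of these *lattice balls* meet exactly when their points are neighbors in $\mathbb Z^3$. For each edge node $u$, add a chain of $2L$ *bonus balls*, centered at $(3u,-2i,0)$ for $1\le i\le2L$. Consecutive balls of a chain are tangent, the first is tangent to one ball of the post, and there are no other contacts. Set
$$k=2L(2m+t)+L .$$

Normalize the volume of a ball to one, and let $\nu\in(0,1)$ be the volume shared by two neighboring lattice balls. No point lies in three balls.

Let $S$ be a connected family with $b$ bonus balls. The chains are pendant, so the lattice balls of $S$ are connected and include at least $|S|-b-1$ overlapping pairs. Hence
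$$\mathrm{vol}(S)\le(1-\nu)|S|+\nu(b+1), \tag{10}$$
with equality if the lattice balls of $S$ induce a tree.

Suppose that $F$ has a vertex cover of size $t$. Take the wires from the hub to the cover, and one wire from each edge node to the cover. Add the posts at the ends of these wires, and all the chains. This family induces a tree and has between $k-L$ and $k$ balls. Its volume is at least
$$(1-\nu)(k-L)+\nu(2Lm+1). \tag{11}$$

Now suppose that every vertex cover has size at least $t+\gamma m$. Let $S$ be feasible and meet $q$ chains, so that $b\le2Lq$.

If $q\ge2$, the wires entirely contained in $S$ form a connected subgraph of $\Lambda$ that includes these $q$ edge nodes. Its vertex nodes cover $q$ edges of $F$, so there are at least $t+\gamma m-(m-q)$ of them. Thus $S$ contains at least $2q-m+t+\gamma m-1$ whole wires, each with at least $2L$ balls. It follows that
$$b\le2L\big(3m-2q-\gamma m+\tfrac32\big).$$
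Adding twice the inequality $b\le2Lq$ gives
$$b\le2Lm-\tfrac23\gamma Lm+L .$$
This also holds when $q\le1$.

By (10), the volume of $S$ falls short of (11) by at least $\frac23\nu\gamma Lm-L$. All feasible volumes are at most $k\le7Lm$. For large $m$, the relative gap is therefore at least a positive constant. □
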